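# Bayesian A\* Tree Search with Optimal Expected Node Expansions: Sharp Thresholds for Road Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian model specifies an ensemble of problem instances, so one can ask for the least expected work needed to reach a given accuracy. We answer this question for the road tracking model of Geman and Jedynak. Coughlan and Yuille gave a sufficient condition for A\* to find a road of length $N$ with $O(N)$ expected node expansions and bounded expected error. We prove that such performance is possible if and only if the order parameter $K_B$ is positive, which is a strictly weaker condition. We also find the best constant among algorithms that grow a search tree from the root. At $K_B=0$ the optimal cost has order $N\log N$. When $K_B<0$ but the detectability parameter $K$ is positive, the cost is a power of $N$, which we determine together with its dependence on the permitted error. These orders are optimal among all adaptive algorithms, and A\* with one fixed heuristic and a time limit attains them.

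**Keywords:** (I) Heuristic Search, (II) A\*, (III) Computational Thresholds, (IV) Sequential Decoding, (V) Branching Random Walks.

## 1 Introduction

A prior and a likelihood define a distribution on problem instances. This distribution determines how accurately a hidden quantity can be estimated, and also how much of the data an algorithm must inspect to reach that accuracy. This paper treats the second question for the model of Geman and Jedynak (1996), in which a road is a hidden path in a $Q$-ary tree of depth $N$ with a noisy observation on each segment.

Coughlan and Yuille (2002) proved that A\* with their Bhattacharyya heuristic has $O(N)$ expected cost and $O(1)$ expected error, provided a certain divergence $\Psi_1$ exceeds $\log Q$. Their results for other heuristics need stronger hypotheses. Their order parameter is $K_B=\Psi_1+\Psi_2-\log Q$, with $\Psi_2>0$, so the condition reads $K_B>\Psi_2$. They left the range $0<K_B\le\Psi_2$ open and gave no lower bounds on the cost.

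We determine the complexity whenever a second order parameter $K$, which governs detectability, is positive. The least expected number of expansions needed for expected error at most $\varepsilon$, where $\varepsilon$ lies between a constant and $N/2$, has order

$$
\begin{cases}
N & \text{if } K_B>0,\\
N\log N & \text{if } K_B=0,\\
N\,(N^2/\varepsilon)^{\gamma-1} & \text{if } K_B<0<K.
\end{cases}
$$

The exponent $\gamma$ is defined in Section (2.2). The lower bounds allow the algorithm to inspect any nodes in any order. For $K\le0$ no polynomial cost suffices.

We also prove an exact optimality result. Among searches that grow from the root, A\* with heuristic $\log Q$ per segment maximizes the expected number of road nodes expanded, simultaneously for every budget. When $K_B>0$ it therefore has the best possible coefficient of $N$ among these searches.

For example, take a uniform prior, with observations $\mathcal N(\mu,1)$ on the road and $\mathcal N(0,1)$ off it, and put $z=\mu^2/\log Q$. The condition $\Psi_1>\log Q$ becomes $z>8$. We find that the optimal cost for bounded error has order $N$ for $z>4$, order $N\log N$ for $z=4$, and order $N^{(6-z)/(z-2)}$ for $2<z<4$.

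Three lines of earlier work bear on these results.

Firstly, the parameters $K_B$ and $K$ come from Yuille and Coughlan (2000a) and Yuille, Coughlan, Wu and Zhu (2001). Statistical thresholds for paths in trees were studied further by Arias-Castro, Candès, Helgason and Zeitouni (2008), Berger and Peres (2013), Lev, Peled and Peres (2015), and Kim and Lamacraft (2024). Those thresholds concern inference from all the data, without a charge for reading it.

Secondly, the closest methods come from sequential decoding. Our search is the analogue of the stack algorithm (Zigangirov 1966, Jelinek 1969) with the metric of Fano (1963), which Massey (1972) interpreted as a posterior probability. Yuille and Coughlan (2000b) also considered exploring the most probable paths first. The threshold $K_B=0$ and the exponent $1/\gamma$ are analogues of the cutoff rate and the Pareto exponent (Savage 1966, Jacobs and Berlekamp 1967, Arikan 1996, Arikan and Merhav 1998). Our upper bounds adapt the classical arguments, and our lower bounds use the idea that a burst of noise forces a search to guess. The cited converses determine exponents for sequential decoders in a different model. We add a renewal construction that loses only constant factors and applies to unrestricted algorithms. It yields the dependence on $\varepsilon$ and the critical logarithm. Our exact optimality proof uses an interchange of blocks, as in the theory of bandits (Gittins 1979, Weiss 1988), but it holds at every finite horizon without discounting.

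Thirdly, Karp and Pearl (1983) and Pemantle (2009) studied search in random trees with no planted path. Asai (2026) gave lower bounds for greedy best-first search with independent heuristic errors.

Section (2) sets up the problem. Section (3) proves the upper bounds. Section (4) proves the matching lower bounds and reaches the main result, Theorem 8. Section (5) finds the best constant, and Section (6) treats the queue. Appendix A contains the probabilistic tools, and Appendix B handles the case $K_B=0$.

## 2 Problem Formulation

### 2.1 Tree Search: the Model and the Algorithms

Nodes are words over $\{1,\dots,Q\}$, where $Q\ge2$. The root is $o$, and $|v|$ is the depth of $v$. We identify a non-root node with the segment ending there. A node is *below* $v$ if it is a strict descendant of $v$.

The road $X_0=o,X_1,X_2,\dots$ makes independent moves from a prior $p$, with all $p(i)>0$. Given the road, the observations $y_v$ are independent, with law $P_{on}$ on the road and $P_{off}$ elsewhere. We assume that these laws are mutually absolutely continuous and that the Kullback–Leibler divergence $D(P_{on}\|P_{off})$ is finite. The observation space need not be finite. For the analysis we let the tree and the road continue forever. The problem of size $N$ uses only the first $N$ levels.

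*Expanding* a node reveals the observations on its $Q$ children. An *algorithm* expands distinct nodes of depth less than $N$, chosen adaptively with the help of an independent random seed, and then outputs a node of depth $N$. Its *cost* $T$ is the number of expansions. Its *error* is the number of off-road segments on the output path. It is *local* if it expands only the root and children of previously expanded nodes. A\* is local for every heuristic.

Let $T_{opt}(N,\varepsilon)$ be the infimum of $E\,T$ over algorithms with expected error at most $\varepsilon$. Let $T_{loc}(N,\varepsilon)$ be the same infimum over local algorithms.

Logarithms are natural. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(Q,p,P_{on},P_{off})$.

### 2.2 How Hard Is the Task? Order Parameters

Put $L=dP_{on}/dP_{off}$. If the path to $v$ has moves $i_1,\dots,i_n$ and observations $y_1,\dots,y_n$, define its *weight* and *score* by

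$$w(v)=\prod_{j=1}^n p(i_j)L(y_j),\qquad V(v)=\log w(v).$$

Write $E_0$ for expectation when all observations are drawn independently from $P_{off}$. For $0\le\theta\le1$ set

$$m(\theta)=E_0\sum_{|v|=1}w(v)^\theta=\sum_i p(i)^\theta\int L^\theta\,dP_{off}.$$

The road scores $S_n=V(X_n)$ form a random walk, and independence gives

$$E_0\sum_{|v|=n}e^{\theta V(v)}=m(\theta)^n=E\,e^{(\theta-1)S_n}.\tag{1}$$

The function $m$ is continuous and strictly convex, with $m(0)=Q$ and $m(1)=1$. In this notation the two order parameters are

$$K=m'(1^-)=E\,S_1=D(P_{on}\|P_{off})+\sum_i p(i)\log p(i),\qquad K_B=-2\log m(1/2).$$

By strict convexity, $K_B\ge0$ implies $K>0$. **We assume $K>0$ unless stated otherwise.** There is then a unique $s\in(0,1)$ with $m(s)=1$. Moreover $m'(s)<0$, and $m<1$ on $(s,1)$. Define

$$\gamma=\frac{s}{1-s},\qquad \rho=\frac1\gamma.$$

The cases $K_B>0$, $K_B=0$ and $K_B<0$ correspond to $\rho>1$, $\rho=1$ and $\rho<1$.

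For $k\ge0$ let $F_k$ be the set of off-road nodes whose last road ancestor is $X_k$. Let $\mathcal R$ denote the road together with its observations. Given $\mathcal R$, the observations in $F_k$ are independent with law $P_{off}$. Hence, for any $f\ge0$,

$$E\Big[\sum_{u\in F_k,\ |u|=k+n}f(V(u)-S_k)\ \Big|\ \mathcal R\Big]\le E_0\sum_{|u|=n}f(V(u)).\tag{2}$$

Here $f$ may depend on $\mathcal R$, which is then held fixed on the right.

### 2.3 A\*

A local search has a *queue*, which starts as $\{o\}$. Expanding a queue node replaces it by its children. The queue always contains exactly one road node.

The reward used by Coughlan and Yuille is $V(v)+|v|\log Q$, and a heuristic of $H$ per segment subtracts $H|v|$ from it. We take $H=\log Q$ and call this the *Fano heuristic*. Thus A\* selects the queue node of highest score $V$. It outputs this node if it has depth $N$, and expands it otherwise.

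Ties are broken lexicographically. For two nodes, neither below the other, we say that $u$ *beats* $v$ if $V(u)>V(v)$, or if the scores are equal and $u$ comes first.

## 3 Convergence Proof with the Fano Heuristic

Let A\* run forever on the infinite tree. The search of depth $N$ is an initial part of this run. We first identify the off-road nodes that it expands.

Since $S_n\to\infty$, there is a first index $j(k)>k$ at which $\min_{j>k}S_j$ is attained. Let $\mathcal E_k$ be the set of $u\in F_k$ such that $u$ and all its ancestors in $F_k$ beat $X_{j(k)}$. Put $Y_k=|\mathcal E_k|$. The $Y_k$ are identically distributed.

**Theorem 1.** A\* expands no node of $F_k\setminus\mathcal E_k$. It cannot expand $X_{j(k)}$ until it has expanded all of $\mathcal E_k$. In particular, the search of depth $N$ has cost

$$T\le N+\sum_{k<N}Y_k.\tag{3}$$

*Proof.* When $u\in F_k$ is selected, it beats the road node in the queue, which is $X_j$ for some $j>k$. All such $X_j$ lie on the same lexicographic side of $u$, so $u$ beats $X_{j(k)}$. The same holds for its ancestors in $F_k$, which were selected earlier.

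Conversely, when $X_{j(k)}$ is selected, the queue contains no member of $\mathcal E_k$. The node $X_k$ has been expanded, and $\mathcal E_k$ is closed under taking ancestors within $F_k$. So all of $\mathcal E_k$ has been expanded. ∎

Define

$$c_*=1+E\,Y_0.$$

**Theorem 2.** If $K_B>0$, then A\* satisfies $E\,T\le c_*N$, and

$$c_*\le1+\big(e^{K_B/2}-1\big)^{-2}.$$

*Proof.* The first claim follows from (3). Each $u\in\mathcal E_0$ has $V(u)\ge S_j$ for some $j\ge1$, so

$$Y_0\le\sum_{j\ge1}\sum_{u\in F_0}e^{(V(u)-S_j)/2}.$$

By (2) and (1), the right side has expectation at most $\big(\sum_{n\ge1}m(1/2)^n\big)^2$. Substitute $m(1/2)=e^{-K_B/2}$. ∎

The next bounds hold for every $K>0$. For $B\ge2$, let $g(B)$ be $1$, $\log B$ or $B^{1-\rho}$ according as $K_B$ is positive, zero or negative.

**Theorem 3.** A\* satisfies $E\min(T,B)\le CNg(B)$. Its expected error is at most a constant $\varepsilon_1$, independent of $N$.

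*Proof.* Put $\Delta_k=S_k-\min_{j\ge k}S_j$. By (1), $e^{-(1-s)S_n}$ is a nonnegative martingale of mean one. The maximal inequality gives

$$\Pr\{\Delta_k\ge x\}\le e^{-(1-s)x}.\tag{4}$$

Every $u\in\mathcal E_k$ satisfies

$$V(u)-S_k\ge-\Delta_k.\tag{5}$$

By (2) and Theorem A.2, $E[Y_k\mid\mathcal R]\le C_0e^{s\Delta_k}$. Jensen's inequality and (4) now give

$$E\min(Y_k,B)\le E\min(C_0e^{s\Delta_k},B)\le\int_0^B\min\{1,(C_0/t)^\rho\}\,dt\le Cg(B).$$

Summing over $k$ and using (3) proves the first claim.

Fix $\theta\in(s,1)$ and put $a=(1-s)/2$. If the error is $n\ge1$, the output belongs to $\mathcal E_{N-n}$. By (5), (2) and (1),

$$\Pr\{\text{error}=n\mid\mathcal R\}\le\min\{1,m(\theta)^ne^{\theta\Delta_{N-n}}\}\le m(\theta)^{an}e^{a\Delta_{N-n}}.$$

By (4), $E\,e^{a\Delta_k}\le2$. Hence the expected error is at most $\varepsilon_1=2\sum_{n\ge1}n\,m(\theta)^{an}$, which is finite. ∎

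When $K_B\le0$ we impose a *time limit* $B$. If A\* would need more than $B$ expansions, it stops after $B$ of them and outputs an arbitrary path.

**Theorem 4.** There is a constant $\varepsilon_0$ such that, for $\varepsilon_0\le\varepsilon\le N/2$, A\* with a suitable time limit has expected error at most $\varepsilon$ and expected cost at most

- $CN\log N$, if $K_B=0$;
- $CN(N^2/\varepsilon)^{\gamma-1}$, if $K_B<0$.

*Proof.* By Theorem 3 the expected cost is at most $CNg(B)$, and $\Pr\{T>B\}\le CNg(B)/B$. So the expected error is at most

$$\varepsilon_1+CN^2g(B)/B.$$

Take $\varepsilon_0\ge2\varepsilon_1$ large, which also forces $N$ to be large. Choose $B=N^3$ if $K_B=0$, and $B=\lceil(2CN^2/\varepsilon)^\gamma\rceil$ if $K_B<0$. The second error term is then at most $\varepsilon/2$. The cost bounds follow because $\gamma(1-\rho)=\gamma-1$. ∎

## 4 Alternative Algorithms

We now fix an arbitrary algorithm, not necessarily local. When the score of the road drops, many other nodes look about as promising as the road does. We will show that the algorithm often has to try many of their subtrees before it tries the right one.

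Let $b\ge1$ and $0<\kappa\le1/4$ be the constants of Theorem A.3. Fix an integer $M\ge1$, called the *scale*, and put

$$x=s^{-1}\log(M/\kappa)>1.$$

A node $v$ below $r$ is an *exit* of $r$ if $V(v)-V(r)\notin[-x,0)$, while $V(u)-V(r)\in[-x,0)$ for every $u$ strictly between $r$ and $v$. No exit of $r$ is below another. The *trap* $\mathcal T(r)$ is the finite set of exits $v$ for which

$$-x-b\le V(v)-V(r)<-x,\qquad x/b\le|v|-|r|\le bx.\tag{6}$$

Theorem A.3 gives

$$E_0|\mathcal T(r)|\ge2\kappa e^{sx}=2M.\tag{7}$$

Set $r_0=o$, and let $r_{j+1}$ be the exit of $r_j$ on the road. The stretch from $r_j$ to $r_{j+1}$ is *cycle $j$*. Its *window* is the set of integers $k$ with $|r_j|\le k<|r_{j+1}|$.

**Theorem 5.** There are $\alpha,c>0$, independent of $M$, such that $J=\lfloor\alpha N\rfloor$ satisfies $\Pr\{|r_J|>N/4\}\le e^{-cN}$.

*Proof.* The cycle lengths are independent and identically distributed. For a fixed $\theta\in(s,1)$, equation (1) gives

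$$\Pr\{|r_1|>n\}\le\Pr\{S_n<0\}\le m(\theta)^n\qquad(n\ge1).$$

So $E\,e^{\lambda|r_1|}\le C$ for some $\lambda>0$, uniformly in $M$. The probability in question is at most $C^{\alpha N}e^{-\lambda N/4}$. Take $\alpha$ small. ∎

The *actions* of the algorithm are its expansions, followed by its output. An action *enters* $v$ if its node is $v$ or lies below $v$. Each action enters at most one member of a given trap. Rank the members of the trap by the time at which they are first entered. Those never entered come last, in lexicographic order.

Call cycle $j$ *hard* if $r_{j+1}$ belongs to $\mathcal T(r_j)$ and has rank greater than $M$ there.

**Theorem 6.** The number of hard cycles among the first $J$ stochastically dominates a binomial variable with $J$ trials and success probability

$$h=c_1M^{-\rho},\qquad c_1=e^{-b}\kappa^{1/s}.$$

*Proof.* Let $\mathcal O_v$ be the $\sigma$-field generated by the seed and all observations not below $v$. Let $A_{r,v}$ be the event that $v\in\mathcal T(r)$ with rank greater than $M$.

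We claim that $A_{r,v}\in\mathcal O_v$. Whether $v$ belongs to the trap depends only on the path to $v$. If it does belong, changing observations below $v$ does not change the trap. Nor does it change any action up to and including the first one that enters $v$. If $v$ is never entered, it changes no action at all. This proves the claim.

Let $\mathcal G_j$ be generated by $r_j$, the seed, and all observations not below $r_j$. By the claim, $\mathcal G_j$ determines which of the cycles $0,\dots,j-1$ are hard. It therefore suffices to prove

$$\Pr\{\text{cycle } j\text{ is hard}\mid\mathcal G_j\}\ge h.\tag{8}$$

Fix a node $r$. Every event of $\mathcal G_j$ contained in $\{r_j=r\}$ has the form $A\cap\{r\text{ on road}\}$ with $A\in\mathcal O_r$. By Theorem A.1 and (6),

$$
\begin{aligned}
\Pr\{A,\ r\text{ on road},\ \text{cycle }j\text{ hard}\}
&=\sum_{v\text{ below }r}E_0\big[w(v)\mathbf 1_A\mathbf 1_{A_{r,v}}\big]\\
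&\ge e^{-x-b}\,E_0\big[w(r)\mathbf 1_A\,(|\mathcal T(r)|-M)^+\big].
\end{aligned}
$$

Here we used the fact that exactly $(|\mathcal T(r)|-M)^+$ members have rank greater than $M$, whatever the algorithm does.

Under $E_0$ the trap is independent of $\mathcal O_r$, and $E_0(|\mathcal T(r)|-M)^+\ge M$ by (7). The last expression is therefore at least

$$Me^{-x-b}\,E_0[w(r)\mathbf 1_A]=h\,\Pr\{A,\ r\text{ on road}\}.$$

This proves (8). ∎

Call a run *successful* if its error is at most $3N/4$.

**Theorem 7.** Suppose that the run is successful and $|r_J|\le N/4$. Then, for each hard cycle $j<J$, the algorithm expands at least $M$ nodes in the union of the sets $F_k$ over the window of that cycle.

*Proof.* The output enters $r_{j+1}$. Since the cycle is hard, at least $M$ other members of $\mathcal T(r_j)$ are entered earlier, by distinct expansions. These members lie below $r_j$ and are neither ancestors nor descendants of $r_{j+1}$. So their subtrees leave the road at depths in the window. ∎

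Disjoint windows account for disjoint sets of expansions. We can now prove the main result.

**Theorem 8.** Let $K>0$. There is a constant $\varepsilon_0$ such that, uniformly for $\varepsilon_0\le\varepsilon\le N/2$,

$$
T_{opt}(N,\varepsilon)\asymp T_{loc}(N,\varepsilon)\asymp
\begin{cases}
N & \text{if } K_B>0,\\
N\log N & \text{if } K_B=0,\\
N\,(N^2/\varepsilon)^{\gamma-1} & \text{if } K_B<0.
\end{cases}
$$

A\* with the Fano heuristic attains these orders, using a time limit in the last two cases.

*Proof.* Theorems 2–4 give the upper bounds. For the lower bounds, enlarge $\varepsilon_0$ so that $\varepsilon\ge1$ and $N$ is large. By Markov's inequality, an algorithm with expected error at most $\varepsilon$ is unsuccessful with probability at most

$$\delta=\frac{4\varepsilon}{3N}\in\Big[\frac1N,\frac23\Big].$$

*Case $K_B>0$.* Take $M=1$. By Theorems 5 and 6, with probability $1-o(1)$ we have $|r_J|\le N/4$ and at least $c_1J/2$ hard cycles. Theorem 7 gives $T\ge c_1J/2$ with probability at least $1/3-o(1)$.

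*Case $K_B<0$.* Take $M=\lfloor(c_1J/(3\delta))^\gamma\rfloor$, so that $Jh\ge3\delta$. By Theorems 5–7,

$$\Pr\{T\ge M\}\ge1-e^{-3\delta}-\delta-e^{-cN}.$$

Concavity gives $1-e^{-3\delta}\ge5\delta/4$ on $[0,2/3]$. Since $\delta\ge1/N$, the probability is at least $\delta/8$ for large $N$. Hence

$$E\,T\ge M\delta/8\asymp\delta\,(N/\delta)^\gamma\asymp N(N^2/\varepsilon)^{\gamma-1}.$$

*Case $K_B=0$.* Each of about $\log N$ scales forces order $N$ expansions. Theorem B.1 shows that these contributions can be made disjoint, and gives $E\,T\ge cN\log N$. ∎

Thus $K_B=0$ is a computational threshold. The introduction of Coughlan and Yuille (2002) describes the road as undetectable when $K_B<0$. Theorem 8 shows that bounded error remains attainable, at cost $N^{2\gamma-1}$, as long as $K>0$. This agrees with the role given to $K$ in their Section 2.2.

**Theorem 9.** If $K\le0$, then $T_{opt}(N,N/2)$ grows faster than every power of $N$. Consequently, bounded expected error is attainable at polynomial expected cost if and only if $K>0$, and at linear expected cost if and only if $K_B>0$.

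*Proof.* Give every segment an extra independent observation, with law $\mathcal N(\mu,1)$ on the road and $\mathcal N(0,1)$ off it. This cannot increase $T_{opt}$. The new ensemble has

$$m_\mu(\theta)=m(\theta)e^{-\theta(1-\theta)\mu^2/2},\qquad K_\mu=K+\mu^2/2.$$

At $\mu_0=\sqrt{-2K}$, strict convexity gives $m_{\mu_0}(\theta)>1$ for every $\theta<1$. So as $\mu\downarrow\mu_0$, the root $s$ of the new ensemble tends to $1$, and $\gamma\to\infty$. For each $\mu$ slightly above $\mu_0$, Theorem 8 gives a lower bound of order $N^\gamma$. ∎

## 5 Alternative Heuristics and the Best Constant

We next compare the Fano heuristic with every other local strategy, including A\* with any other heuristic. On the infinite tree, let $R_t$ be the number of road nodes among the first $t$ nodes expanded. Let $\bar R(t)$ be its expectation for A\* with the Fano heuristic.

**Theorem 10.** For every $t$, every local strategy satisfies $E\,R_t\le\bar R(t)$. This holds whatever the sign of $K$.

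*Proof.* Let $v_1,v_2,\dots$ be the expanded nodes. Whether $v$ is expanded by time $t$ does not depend on the observations below $v$. So Theorem A.1 gives

$$E\,R_t=E_0\sum_{i\le t}w(v_i).$$

We therefore work under $E_0$ and regard expanding $v$ as earning $w(v)$. The subtrees of the queue nodes are then independent copies of one another, up to the factors $w(v)$.

Call a strategy *greedy* if it always expands a queue node of largest weight. We prove by induction on $t$ that every greedy strategy is optimal, starting from any finite queue. The case $t=1$ is clear.

Let $u$ have the largest weight $a$, and let $u'$ be another queue node, of weight $a'$. It suffices to show that starting with $u$ is at least as good as starting with $u'$. If $a'=a$ this follows by symmetry, so suppose $\lambda=a/a'>1$.

The *block* at a node $z$ is the following procedure. First expand $z$. Then, as long as some queue node below $z$ has weight greater than $\lambda w(z)$, expand the heaviest such node, breaking ties lexicographically. Consider two strategies:

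- I: perform the block at $u'$, then the block at $u$, then continue greedily.
- II: perform the block at $u$, then the block at $u'$, then continue greedily.

After its first step, strategy I is greedy. Indeed, the later steps of its first block use weights greater than $\lambda a'=a$. If that block ends, all queue weights are at most $a$, so $u$ is a greedy choice. The later steps of the second block use weights greater than $\lambda a$. By the induction hypothesis, I is therefore optimal among strategies that start with $u'$.

Let $\tau$ be the length of the block at $u$, possibly infinite. Let $aG(n)$ be its earnings in its first $\min(n,\tau)$ steps, with $G(n)=0$ for $-\infty\le n\le0$. Define $\tau'$ and $a'G'(n)$ likewise for $u'$. The pairs $(\tau,G)$ and $(\tau',G')$ are independent and identically distributed. Also $G$ is nondecreasing, and $E_0G(t)\le t$ by (1).

If both blocks finish, the two strategies have the same queue at time $\tau+\tau'$ and can continue identically. So the expected advantage of II over I is

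$$
E_0\big[aG(t)+a'G'(t-\tau)-a'G'(t)-aG(t-\tau')\big]
=(a-a')\,E_0\big[G(t)-G(t-\tau')\big]\ge0.
$$

This completes the induction. ∎

It follows that the constant in Theorem 2 cannot be improved by any local algorithm.

**Theorem 11.** If $K_B>0$, then, uniformly for $\varepsilon_0\le\varepsilon\le N/2$,

$$T_{loc}(N,\varepsilon)=c_*(N-\varepsilon)+o(N).$$

*Proof.* For the upper bound, run A\* to depth $N-\lfloor\varepsilon-\varepsilon_1\rfloor$ and extend its output arbitrarily. Apply Theorems 2 and 3.

For the lower bound, we first show that

$$\bar R(t)/t\to1/c_*.\tag{9}$$

Let $\tau_n$ be the step at which A\* expands $X_n$. By Theorem 1, for every $d\ge1$,

$$n+\sum_{k\le n-d}Y_k\,\mathbf 1\{j(k)\le k+d\}\ \le\ \tau_n\ \le\ n+1+\sum_{k<n}Y_k.$$

Consider the sequence whose $k$th term consists of the move from $X_k$, the observation on $X_{k+1}$, and the observations in $F_k$ indexed relative to $X_k$. Its terms are independent and identically distributed. The pair $(Y_k,j(k)-k)$ is a fixed function of its $k$th shift. Applying the ergodic theorem and then letting $d\to\infty$ gives $\tau_n/n\to c_*$ almost surely. Thus $R_t/t\to1/c_*$, and bounded convergence proves (9).

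Now take any local algorithm with expected error at most $\varepsilon$, and hold $R_t$ constant after time $T$. Fix an integer $\ell\ge1$. At time $t$, condition on the identity $v$ of the road node in the queue and on $\mathcal O_v$. This determines whether $T>t$. By Theorem A.1, the subtree at $v$ is a fresh instance of the model. The next $\ell$ steps, restricted to this subtree, form a local strategy with at most $\ell$ expansions. So Theorem 10 gives

$$E[R_{t+\ell}-R_t]\le\bar R(\ell)\Pr\{T>t\}.$$

Summing over $t=0,\ell,2\ell,\dots$ yields

$$E\,R_T\le\bar R(\ell)\,(E\,T/\ell+1).$$

At termination the road node in the queue has depth $R_T$. By the same conditioning, the moves of the road beyond this node are independent of the output. The expected number of correct segments is therefore at most $E\,R_T+\sum_{n\ge1}(\max_i p(i))^n$. Hence $E\,R_T\ge N-\varepsilon-C$, and

$$E\,T\ge\frac{\ell}{\bar R(\ell)}\,(N-\varepsilon-C)-\ell.$$

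Take $\ell=\lceil\sqrt N\rceil$ and use (9). ∎

## 6 Sorting the Queue in Constant Time

The bucket method of Jelinek (1969) turns our bounds on expansions into bounds on running time. We count each arithmetic operation as one step.

**Theorem 12.** For a finite observation alphabet, the orders in Theorem 8 are attained by an algorithm that uses $O(1)$ operations per expansion.

*Proof.* Store each queue node $v$ in a bucket indexed by $\lfloor V(v)\rfloor$, and always select from the highest nonempty bucket. A selected node scores at most $1$ less than the road node in the queue. So every selected $u\in F_k$ satisfies (5) with $\Delta_k+1$ in place of $\Delta_k$. Redefine $\mathcal E_k$ as the set of nodes of $F_k$ satisfying this weaker inequality. The proofs of Theorems 3 and 4 then hold with different constants.

Score increments are bounded in absolute value by some $\Lambda$. Hence the children of an expanded node, and the new highest nonempty bucket, lie within $\Lambda+1$ of the current bucket. A doubly linked list of buckets can therefore be updated in constant time. ∎

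## 7 Conclusion

For the Geman and Jedynak ensemble, the sign of $K$ decides whether the road can be found at polynomial expected cost, and the sign of $K_B$ decides whether that cost can be linear. A\* with the Fano heuristic, supplemented by a time limit when $K_B\le0$, has the optimal order throughout the range $K>0$. In the linear regime it also has the optimal constant among local algorithms.

We have not determined the leading constants for $K_B\le0$ or for non-local algorithms. The analysis also relies on the tree structure, and does not cover image lattices in which different paths share observations.

## Appendix A: Changes of Measure

The two changes of measure used here are standard for branching random walks (see Lyons 1997). Recall that $\mathcal O_v$ is generated by the seed and the observations not below $v$.

**Theorem A.1.** For every node $v$ and every $A\in\mathcal O_v$,

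$$\Pr\{A,\ v\text{ on road}\}=E_0[w(v)\mathbf 1_A].$$

Given that $v$ is on the road, the road and observations below $v$ form a copy of the model that is independent of $\mathcal O_v$.

*Proof.* The road passes through $v$ with probability $\prod_j p(i_j)$. Given this, the observations not below $v$ are independent, with law $P_{on}$ on the path to $v$ and $P_{off}$ elsewhere. Their density relative to the all-off law is $\prod_jL(y_j)$. Their law does not depend on the later moves or on the observations below $v$. ∎

Since $m(s)=1$, we can define a random walk $\tilde S$, starting at $0$, whose step law is given by

$$\tilde Ef(\tilde S_1)=E_0\sum_{|v|=1}e^{sV(v)}f(V(v)).$$

Its steps have moment generating function $\lambda\mapsto m(s+\lambda)$, which is finite near $0$, and mean $m'(s)<0$. Write $v_1,\dots,v_n$ for the path to $v$. Multiplying the step laws gives, for $f\ge0$,

$$E_0\sum_{|v|=n}f(V(v_1),\dots,V(v_n))=\tilde E\big[e^{-s\tilde S_n}f(\tilde S_1,\dots,\tilde S_n)\big].\tag{10}$$

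**Theorem A.2.** There is $C_0$ such that $E_0\,\#\{v:V(v)\ge-x\}\le C_0e^{sx}$ for all $x\ge0$.

*Proof.* Fix $\theta\in(s,1)$. By the Markov property at the first visit, the expected number of visits of $\tilde S$ to any interval of length one is at most

$$\sum_{n\ge0}\tilde P\{\tilde S_n\ge-1\}\le e^{\theta-s}\sum_{n\ge0}m(\theta)^n<\infty.$$

Split $[-x,\infty)$ into unit intervals. By (10), the expected count is at most $C\sum_{j\ge0}e^{s(x-j)}$. ∎

**Theorem A.3.** There are $b\ge1$ and $0<\kappa\le1/4$ such that, for all $x\ge1$, the trap defined by (6) satisfies $E_0|\mathcal T(r)|\ge2\kappa e^{sx}$.

*Proof.* Since $\tilde S$ has negative drift,

$$q=\tilde P\{\tilde S_n<0\text{ for all }n\ge1\}>0.$$

Let $\nu=\nu(x)$ be the first $n$ with $\tilde S_n<-x$. By the strong law, $\nu(x)/x\to1/|m'(s)|$. So $\sup_{x\ge1}\nu(x)/x$ and $\sup_{x\ge1}x/\nu(x)$ are almost surely finite.

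Lorden's inequality (Lorden 1970, Theorem 1) applies to a random walk with independent, identically distributed steps $\xi$ of positive mean. It states that the expected overshoot at the first passage above any nonnegative level is at most $E[(\xi^+)^2]/E\xi$. Applied to $-\tilde S$, it bounds $\tilde E[-x-\tilde S_\nu]$ uniformly in $x$.

We can therefore choose $b$ so that, for every $x\ge1$, the conditions

$$x/b\le\nu\le bx,\qquad\tilde S_\nu\ge-x-b$$

hold together with probability at least $1-q/2$. With probability at least $q/2$ they hold and the walk also stays negative up to time $\nu$. Summing (10) over the values of $\nu$ gives $E_0|\mathcal T(r)|\ge e^{sx}q/2$. Take $\kappa=q/4$. ∎

## Appendix B: The Critical Case

**Theorem B.1.** If $K_B=0$ and $N$ is large, every algorithm with expected error at most $N/2$ has $E\,T\ge cN\log N$.

*Proof.* Here $s=1/2$ and $\rho=1$. Choose an integer $A\ge2$ so large that

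$$\sum_{d\ge1}A^{-d}\big(b^2(1+d)+2\big)\le1.\tag{11}$$

Apply the construction of Section (4) at the scales $M_i=A^i$, for $1\le i\le I=\lfloor\log N/(2\log A)\rfloor$. The corresponding drops $x_i=2\log(A^i/\kappa)$ satisfy $x_{i+d}/x_i\le1+d$. Put

$$n_i=\tfrac12c_1JA^{-i}\ge c\sqrt N.$$

By Theorem 6 and the Chernoff bound, the probability of fewer than $n_i$ hard cycles among the first $J$ at scale $i$ is at most $e^{-n_i/4}$. The run is successful with probability at least $1/3$. By Theorem 5 and a union bound, the following hold together with probability at least $1/3-o(1)$:

- the run is successful;
- at every scale, $|r_J|\le N/4$;
- at every scale $i$, at least $n_i$ of the first $J$ cycles are hard.

We work on this event. Windows of the same scale are disjoint. By (6), a hard window of scale $i$ has length between $x_i/b$ and $bx_i$. So a hard window of scale $i+d$ meets at most $b^2(1+d)+2$ hard windows of scale $i$.

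For $i=I,I-1,\dots,1$ in turn, select $\lfloor n_i/2\rfloor$ of these hard windows of scale $i$ that avoid all windows already selected. This is possible because, by (11), the number excluded is at most

$$\sum_{d\ge1}\tfrac12n_iA^{-d}\big(b^2(1+d)+2\big)\le n_i/2.$$

The selected windows are pairwise disjoint, so Theorem 7 gives

$$T\ge\sum_{i=1}^I A^i\lfloor n_i/2\rfloor\ge cN\log N$$

on this event. Taking expectations completes the proof. ∎
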